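\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{appr}{Approach}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Exact single-shot phase retrieval]{Exact single-shot phase retrieval: arbitrary reference strength, critical density and sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{phase retrieval, holography, zero-order term, admissible reference wave, Paley--Wiener space, sampling density, Lipschitz stability}
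\subjclass[2020]{Primary 94A12, 94A20; Secondary 42C15, 78A46}

\begin{abstract}
A hologram records $|f+g|^2$, where $f$ is the target signal and $g$ is a known reference wave. The standard exact off-axis methods need either a carrier frequency that separates the zero-order term $|f|^2$ from the image, or a reference that is stronger than $f$ everywhere. We prove that neither is necessary. If the linearized sampling problem is stable on a slightly enlarged band, then one hologram determines every band-limited $f\in L^2(\R^d)$, however weak the reference is. The Lipschitz constant of the recovery is $\exp(O(\rho^{2/d}))$ when the signal-to-reference ratio $\rho$ is large. The critical sampling density is exactly twice the Landau density. It is approached by a single plane or paraxial spherical wave, and it is never attained. Below three times the Landau density, the exponent $2/d$ is optimal for every sampling set and every reference of constant modulus. We also give a geometrically convergent reconstruction, and extend the uniqueness result to decaying spherical waves, to signals of finite power and to Sobolev signals of unbounded spectrum.
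\end{abstract}
\maketitle

\section{Introduction}
Phase retrieval (PR) asks for a signal when only the moduli of some linear measurements of it are available. In holography \cite{Gabor}, a known reference wave $g$ is added to the signal $f$ before the modulus is taken, and the camera records
\begin{equation}\label{holo}
|f+g|^2=|g|^2+f\bar g+\bar fg+|f|^2 .
\end{equation}
The last three terms are the image, the twin image and the zero-order term. We study when the samples of one such hologram determine $f$ exactly, how many samples are needed, and how the conditioning depends on the strength of $g$.

\subsection{Background on single-shot holography}
There are three standard ways to remove the nonlinear term $|f|^2$. Phase-shifting holography \cite{YZ} combines several exposures, which is unsuitable for moving objects. Off-axis holography \cite{LU} uses one exposure with a plane wave whose carrier frequency is at least three times the band radius of $f$, and spends much of the detector's bandwidth on $|f|^2$. Logarithmic and Kramers--Kronig methods \cite{SPDU,BLSP} bring the carrier down to the edge of the band. They assume that the spectrum of $f\bar g$ lies in a half-space and that a minimum phase condition holds, which is normally secured by $|f|<|g|$ everywhere (see also \cite{GKR}).

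Li, Fan and Han \cite{LFH} asked whether $f$ can be reconstructed from the single intensity \eqref{holo}, with a plane or spherical wave and with no domination assumption. For $f$ in a Sobolev space they constructed approximations with error $O(2^{-N\alpha/2})$, $0<\alpha\le1$, from reference waves $g_N$ with wave numbers of order $2^N$. The reference changes with the accuracy, so any one hologram yields only an approximation.

Finite dimensions suggest an obstruction to exact recovery from few samples. Gao, Sun, Wang and Xu \cite{GSWX} proved that $3n$ intensities of affine measurements are necessary to determine all vectors in $\C^n$, although $2n$ suffice for the linearized problem. We shall see that for band-limited signals the threshold for stable recovery is $2$, and that $3$ reappears as the threshold for good conditioning.

\subsection{The exact recovery problem and the main result}
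Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$, $\widehat f(\xi)=\int f\,\overline{e_\xi}$ and $Q_L=[-L,L]^d$. The spectrum of $f$ is the support of $\widehat f$. For a compact set $S\subset\R^d$, the Paley--Wiener space $PW_S$ consists of the functions in $L^2(\R^d)$ with spectrum in $S$, and $\|\cdot\|$ is its norm. The measure $|S|$ is the Landau density of this space \cite{Landau}. Put $S_\delta=S+Q_\delta$.

A \emph{design} is a countable family $(\lambda_j,g_j)_{j\in J}$ in $\R^d\times(\C\setminus\{0\})$ such that the number of indices with $\lambda_j\in y+Q_1$ is bounded in $y$. The hologram of $f$ and the normalized linearization are
\[
I_f=\big(|f(\lambda_j)+g_j|^2\big)_{j\in J},\qquad
Tu=\Big(\Re\big(u(\lambda_j)\bar g_j\big)/|g_j|\Big)_{j\in J}.
\]
A \emph{single-shot} design $(\Lambda,g)$ has distinct points forming a uniformly discrete set $\Lambda$, and $g_j=g(\lambda_j)$. General designs may repeat points, so our lower bounds also cover multi-shot holography. The densities $D^-$ and $D^+$ are the lower and upper Beurling densities of $(\lambda_j)$, counted with multiplicity.

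\begin{defi}
A design is \emph{admissible} for $S$ if there are $A,\delta>0$ such that
\begin{equation}\label{adm}
\|Tu\|_{\ell^2}\ge A\|u\|\qquad\text{for all }u\in PW_{S_{2\delta}}.
\end{equation}
\end{defi}

The word is borrowed from \cite{LFH}, where it names a different, three-point condition. Condition \eqref{adm} is linear. It involves neither the zero-order term nor the amplitudes $|g_j|$. For a design with $|g_j|=1$ we measure the conditioning of the nonlinear problem by
\[
\kappa(\rho)=\sup\Big\{\frac{\|f-h\|}{\|I_f-I_h\|_{\ell^2}}:\ f,h\in PW_S,\ f\ne h,\ \|f\|,\|h\|\le\rho\Big\}\in(0,\infty].
\]
A reference of amplitude $a$ reduces to this case on replacing $f$ by $f/a$. Thus $\rho$ is the signal-to-reference ratio.

\begin{theo}\label{main}
Let $S\subset\R^d$ be compact with $|S|>0$ and $|\partial S|=0$, and consider designs with $|g_j|=1$.
\begin{enumerate}
\item[(i)] If the design is admissible for $S$, then $f\mapsto I_f$ is injective on the whole of $PW_S$, and $\kappa(\rho)\le C\exp(C\rho^{2/d})$ for all $\rho>0$.
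\item[(ii)] Let $g$ be a plane wave $e_K$ with $(S-K)\cap(K-S)=\emptyset$, or a paraxial spherical wave $e^{i\pi\beta|x|^2}$ with $\beta\ne0$. For every $\eps>0$ there is an admissible single-shot design $(\Lambda,g)$ with $D^+<2|S|+\eps$.
\item[(iii)] For every design with $D^-\le2|S|$, we have $\kappa(\rho)=\infty$ whenever $\rho>|S|^{-1/2}$.
\item[(iv)] For every design with $D^-<3|S|$ there is $c>0$ such that $\kappa(\rho)\ge\exp(c\rho^{2/d})$ for all large $\rho$. The factor $3$ cannot be increased.
\end{enumerate}
In particular, $\log\kappa(\rho)\asymp\rho^{2/d}$ as $\rho\to\infty$ for every admissible design with $D^-<3|S|$.
\end{theo}

\begin{rem}
(1) Admissibility is necessary apart from the margin $\delta$: if $\kappa(\rho)<\infty$ for one $\rho$, then $T$ is bounded below on $PW_S$. Likewise, if $S-K$ and $K-S$ overlap in positive measure, then even the unsampled plane wave hologram fails to determine $f$.
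(2) No convexity or half-space condition is imposed on $S$, and the zero-order term may cover the image completely.
(3) Part (iv) shows that a very weak reference, although sufficient for uniqueness, is exponentially expensive at low sampling density.
\end{rem}

The proof uses only that the reference dominates at \emph{most} samples. This gives an estimate for a finite detector (Theorem \ref{local}). It also gives exact recovery with a fixed spherical wave $be^{2\pi i\nu|x|}/|x|$ when $d\ge2$ (Corollary \ref{sphcor}), and exact recovery of unbounded signals whose mean power is a small fraction of that of the reference (Corollary \ref{power}). Theorem \ref{sobolev} treats Sobolev signals that are not band-limited.

\subsection{On related work}
Without a reference wave, PR in an infinite-dimensional Hilbert space is never uniformly stable \cite{CCD}. Pohl, Yang and Boche \cite{PYB} recover complex band-limited signals at rates close to four times the Nyquist rate, using several structured modulations. Uniqueness from one unsampled hologram, without a smallness assumption, was proved by Maretzke \cite{Mar} for Fresnel propagation and by Novikov \cite{Nov} for radiating Helmholtz fields with a plane reference wave. Novikov and Sivkin \cite{NS} give approximate formulas for a spherical reference. Maretzke and Hohage \cite{MH} proved Lipschitz stability of the linearized Fresnel problem. By \cite[(17)]{MH}, the Fresnel hologram of a compactly supported object has the form \eqref{holo} with $f$ band-limited and $g=e^{i\pi\beta|x|^2}$. Hence Theorem \ref{main} gives, at each fixed Fresnel number, Lipschitz stability on bounded sets for the nonlinear recovery of the transmission function from discrete samples. We are not aware of earlier results that identify the critical density or the growth of $\kappa$.

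Several ingredients have precedents. Novikov \cite{Nov} also exploits the region where the reference dominates. Lemma \ref{notch} combines the dimension count of the polynomial method with Mahler's inequality, and its exponent is the one in Jaming's form of Nazarov's uncertainty principle \cite{Jam}. An exponential loss is balanced against an exponentially small tail in \cite{DGLT}, for a different PR problem. Our lower bounds use Landau's concentrated subspaces \cite{Landau} and the idea from \cite{GSWX} of cancelling the reference at as many samples as possible. The greedy selection that makes this quantitative is in the spirit of restricted invertibility \cite{BT}.

\subsection{Outline of the paper}
Section \ref{prelim} constructs two band-limited multipliers and a periodic sampling set. Section \ref{scheme} proves the basic estimate and exhibits admissible plane and spherical waves, which gives part (ii) of Theorem \ref{main}. Part (i), its extensions and the reconstruction are in subsection \ref{first}. Parts (iii) and (iv) are proved in subsection \ref{second}. Subsection \ref{final} describes the role of the carrier frequency.

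\section{Preliminary}\label{prelim}
\subsection{Denotations}
Unless stated otherwise, $S$ is compact and $|S|>0$. We denote by $\B_S$ the space of all tempered distributions with spectrum in $S$. Its elements are entire functions of polynomial growth on $\R^d$. Given a design and $X\subset\R^d$, let $J(X)=\{j:\lambda_j\in X\}$. We write $\|\cdot\|_{\ell^2(X)}$ for the $\ell^2$ norm over $J(X)$ of a sequence, or of the samples of a function, and we omit $X$ when $X=\R^d$. Constants $c,C$ may depend on $S$, on the design and on other fixed parameters.

For $u\in PW_S$ we have $\|u\|_\infty\le|S|^{1/2}\|u\|$, and the Plancherel--P\'olya and Bernstein inequalities give
\begin{equation}\label{PP}
\sum_{k\in\Z^d}\sup_{k+Q_1}\big(|u|^2+|\nabla u|^2\big)\le C\|u\|^2 .
\end{equation}
In particular $\|u\|_{\ell^2}\le C\|u\|$. If $\Lambda$ is a lattice with density $D$ and dual lattice $\Lambda^*$, and $F\in L^1(\R^d)$ has compact spectrum, then Poisson's formula reads
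\begin{equation}\label{poisson}
\sum_{\lambda\in\Lambda}F(x+\lambda)=D\sum_{\xi\in\Lambda^*}\widehat F(\xi)e_\xi(x).
\end{equation}

\subsection{Two band-limited multipliers}
The first multiplier varies slowly, vanishes at prescribed points, and can be divided out at a cost that does not depend on where these points are.

\begin{lem}\label{notch}
Let $0<\delta\le\sigma$ and $\gamma=3d\sigma/\delta$. If $E\subset\R^d$ has $N<\infty$ points, then there is a real trigonometric polynomial $p$ with spectrum in $Q_\delta$ such that $|p|\le1$, $p=0$ on $E$, and
\[
\|pv\|\ge\exp(-\gamma N^{1/d})\|v\|\qquad\text{for all }v\in PW_{Q_\sigma}.
\]
\end{lem}
\begin{proof}
For $N=0$ take $p=1$. Otherwise let $n=\lceil N^{1/d}/2\rceil\le N^{1/d}$ and $P=n/\delta$. The real trigonometric polynomials with frequencies in $P^{-1}\{-n,\dots,n\}^d$ form a space of dimension $(2n+1)^d>N$. Hence one of them, $p$, vanishes on $E$ and has $\|p\|_\infty=1$.

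For a polynomial $q$ on the $d$-torus with normalized measure, let $M(q)=\exp\int\log|q|$. This quantity is multiplicative. If $q$ has degree at most $k$ in each variable, then Jensen's inequality and Mahler's inequality \cite{Mahler} give
\[
M(q)\le\|q\|_2\le\|q\|_\infty\le2^{dk}M(q).
\]
Let $q$ be a $P\Z^d$-periodic trigonometric polynomial with frequencies in a cube of side $2\sigma$. After multiplication by characters, $p$ and $q$ are polynomials on $\R^d/P\Z^d$ of degrees at most $2n$ and $2\sigma P$ in each variable. Therefore
\begin{equation}\label{mah}
\|pq\|_2\ge M(p)M(q)\ge2^{-2dn-2d\sigma P}\|q\|_2\ge e^{-\gamma n}\|q\|_2 .
\end{equation}
For $v\in PW_{Q_\sigma}$ and $\xi\in[0,1/P)^d$ put $q_\xi=\sum_{k\in\Z^d}\widehat v(\xi+k/P)e_{k/P}$. The corresponding polynomial for $pv$ is $pq_\xi$. By Parseval's identity, $\|v\|^2=\int\|q_\xi\|_2^2\,d\xi$ and $\|pv\|^2=\int\|pq_\xi\|_2^2\,d\xi$. Now apply \eqref{mah}.
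\end{proof}

The second multiplier is a cutoff with exponentially small errors.

\begin{lem}\label{cutoff}
Let $\eta>0$, $0<\eps<1$ and $s\ge0$. For all large $L$ there is $\chi_L\in PW_{Q_\eta}$ with $0\le\chi_L\le1$ and $\|\chi_L\|^2\le(2L)^d$ such that
\[
1-\chi_L\le e^{-\eps\eta L}\ \text{ on }Q_{(1-\eps)L},\qquad
\chi_L(x)\le e^{-\eps\eta L}(1+|x|)^{-s}\ \text{ for }x\notin Q_L .
\]
\end{lem}
\begin{proof}
Put $l=\eps L/2$, $k=\lfloor\eta l\rfloor$ and $F(t)=\big(\frac{\sin(\pi t/l)}{\pi t/l}\big)^{2k}$. The spectrum of $F$ lies in $[-\eta,\eta]$, so $1=F(0)\le2\eta\int F$. Thus $\psi=F/\int F$ satisfies
\[
\int_{|t|\ge r}\psi\le4\eta l\,\pi^{-2k}(l/r)^{2k-1}\qquad(r\ge l).
\]
Let $\chi=\psi*\mathbf 1_{[-L+l,L-l]}$ and $\chi_L(x)=\chi(x_1)\cdots\chi(x_d)$. Then $0\le\chi\le1$ and $\int\chi\le2L$. For $|t|\le(1-\eps)L$, the number $1-\chi(t)$ is at most the above tail with $r=l$. For $|t|\ge L$, the number $\chi(t)$ is at most the tail with $r=|t|-L+l\ge l|t|/L$. Finally, $2k-1\ge s$ for large $L$, and $\pi^{-2k}\le\pi^{2-\eps\eta L}$. Since $\pi>e$, the remaining powers of $L$ are absorbed.
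\end{proof}

\subsection{Periodic sampling}
The next lemma is the standard multicoset construction (cf.\ \cite{VB}).

\begin{lem}\label{coset}
For every compact $W\subset\R^d$ and $\eps>0$ there is a periodic set $\Lambda$ of density less than $|W|+\eps$ such that $\sum_{\lambda\in\Lambda}|v(\lambda)|^2\ge c\|v\|^2$ on $PW_W$.
\end{lem}
\begin{proof}
For large $P$, the set $W$ is covered by $m$ distinct cubes $(k_l+[0,1)^d)/P$, $k_l\in\Z^d$, with $mP^{-d}<|W|+\eps$. Distinct characters are linearly independent, so there are $x_1,\dots,x_m\in[0,P)^d$ for which the matrix $(e_{k_l/P}(x_i))_{i,l}$ is invertible. Parseval's identity gives
\[
\sum_{n\in\Z^d}|v(x_i+Pn)|^2=P^{-d}\int_{[0,1/P)^d}\Big|\sum_l\widehat v(\xi+k_l/P)e_{k_l/P}(x_i)\Big|^2d\xi .
\]
Summing over $i$ shows that $\Lambda=\{x_1,\dots,x_m\}+P\Z^d$ has the required property.
\end{proof}

\section{A scheme for the zero-order term and admissible reference waves}\label{scheme}
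\subsection{Erasing the bright samples}\label{erase}
Fix a design satisfying \eqref{adm}, with arbitrary amplitudes $|g_j|$. Choose $B$ such that $\|u\|_{\ell^2}\le B\|u\|$ on $PW_{S_{2\delta}}$, choose $\sigma$ such that $S_{2\delta}\subset Q_\sigma$, and put
\[
\theta=\frac A{2B},\qquad\gamma=\frac{3d\sigma}\delta,\qquad
E_f=\{j:|f(\lambda_j)|>\theta|g_j|\}.
\]
We call the indices in $E_f$ \emph{bright} for $f$. At all other indices the zero-order term is a small perturbation. Simply discarding the bright samples could reduce $A$, and with it the permitted size $\theta$ of that perturbation. Our scheme instead multiplies the signal by a \emph{real} function that vanishes at the bright samples. Real multipliers commute with $T$, so $A$ and $\theta$ do not change.

\begin{prop}\label{key}
Let $f,h\in\B_S$, $u=f-h$ and $\Delta_j=(I_f-I_h)_j/(2|g_j|)$. Let $\chi\in\B_{Q_\delta}$ be real, with $|\chi|\le1$ and $\chi u\in L^2$. If $X\subset\R^d$ and $N=\#\big((E_f\cup E_h)\cap J(X)\big)<\infty$, then
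\[
\|\chi u\|\le\frac2A\exp(\gamma N^{1/d})\big(\|\Delta\|_{\ell^2(X)}+\|\chi u\|_{\ell^2(\R^d\setminus X)}\big).
\]
\end{prop}
\begin{proof}
With $w=(f+h)/2$ we have
\begin{equation}\label{polar}
\Delta_j=\Re\big(u(\lambda_j)\bar g_j\big)/|g_j|+\Re\big(u(\lambda_j)\overline{w(\lambda_j)}\big)/|g_j| .
\end{equation}
Take $p$ from Lemma \ref{notch} for the points $\lambda_j$ with $j\in(E_f\cup E_h)\cap J(X)$, and put $v=p\chi u\in PW_{S_{2\delta}}$. At these indices $(Tv)_j=0$. At the other indices of $J(X)$ we have $|w(\lambda_j)|\le\theta|g_j|$. Multiplying \eqref{polar} by the real number $(p\chi)(\lambda_j)$ then gives
\[
|(Tv)_j|\le|\Delta_j|+\theta|v(\lambda_j)| .
\]
For $j\notin J(X)$ we use $|(Tv)_j|\le|(\chi u)(\lambda_j)|$. Hence
\[
A\|v\|\le\|Tv\|_{\ell^2}\le\|\Delta\|_{\ell^2(X)}+\theta B\|v\|+\|\chi u\|_{\ell^2(\R^d\setminus X)} .
\]
Since $\theta B=A/2$, the middle term can be absorbed on the left. Lemma \ref{notch}, applied to $\chi u$, completes the proof.
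\end{proof}

\subsection{Admissible plane waves}
\begin{prop}\label{plane}
Let $g=ae_K$ with $a>0$.
\begin{enumerate}
\item[(a)] If $(S-K)\cap(K-S)=\emptyset$, then for every $\eps>0$ there is a periodic set $\Lambda$ of density less than $2|S|+\eps$ such that $(\Lambda,g)$ is admissible for $S$.
\item[(b)] If $\Lambda$ is a lattice such that
\begin{equation}\label{lattice}
(S-S)\cap\Lambda^*=\{0\},\qquad(S+S-2K)\cap\Lambda^*=\emptyset,
\end{equation}
then $(\Lambda,g)$ is admissible for $S$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) For small $\delta$ the sets $S_{2\delta}-K$ and $K-S_{2\delta}$ are disjoint, and their union $W$ has measure less than $2|S|+\eps$. If $u\in PW_{S_{2\delta}}$, then $v=\Re(u\overline{e_K})$ belongs to $PW_W$ and $\|v\|^2=\|u\|^2/2$. Apply Lemma \ref{coset}.

(b) By compactness, \eqref{lattice} holds with $S_{2\delta}$ in place of $S$ for some $\delta>0$. For $u\in PW_{S_{2\delta}}$, formula \eqref{poisson} gives
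\[
2\|Tu\|_{\ell^2}^2=\sum_{\lambda\in\Lambda}|u(\lambda)|^2+\Re\sum_{\lambda\in\Lambda}u(\lambda)^2e_{-2K}(\lambda)=D\|u\|^2 .\qedhere
\]
\end{proof}

Whenever \eqref{lattice} is assumed below, $\delta$ is chosen as in this proof.

\begin{exam}
For $S=Q_{1/2}$, condition \eqref{lattice} holds with $K=(\frac{1+\eps}2,0,\dots,0)$ and the rectangular pixel grid $\Lambda=(1+\eps)^{-1}(\frac12\Z\times\Z^{d-1})$. Its density is $2(1+\eps)^d$.
\end{exam}

\subsection{Admissible spherical waves}
Admissibility needs to be checked only at infinity, in the following sense.

\begin{lem}\label{infinity}
Suppose that for some $\eta>0$ there is no weakly null sequence of unit vectors $u_n\in PW_{S_{2\eta}}$ with $Tu_n\to0$. Then the design is admissible for $S$.
\end{lem}
\begin{proof}
The kernel of $T$ in the real Hilbert space $PW_{S_{2\eta}}$ contains no infinite orthonormal sequence, so it is finite-dimensional. If it contained some $u\ne0$ from $PW_{S_\eta}$, it would contain $mu$ for all real $m\in PW_{Q_\eta}$, and these form an infinite-dimensional space. Thus $T$ is injective on $PW_{S_\eta}$. If unit vectors $u_n\in PW_{S_\eta}$ satisfied $Tu_n\to0$, a subsequence would converge weakly to an element of the kernel, that is, to $0$. This is excluded, so $T$ is bounded below on $PW_{S_\eta}$.
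\end{proof}

\begin{prop}\label{sphere}
\begin{enumerate}
\item[(a)] Let $g(x)=e^{i\pi\beta|x|^2}$ with $\beta\ne0$. For every $\eps>0$ there is a uniformly discrete set $\Lambda$ with $D^+<2|S|+\eps$ such that $(\Lambda,g)$ is admissible for $S$.
\item[(b)] Let $g=be^{2\pi i\nu r}/r$, where $r(x)=(|x|^2+z^2)^{1/2}$, $b,\nu>0$ and $z\ge0$. Let $S\subset\{|\xi|<\nu\}$, and let $\Lambda=x_0+\tau\Z^d$ with $0<\tau\le1/(4\nu)$ and $r>0$ on $\Lambda$. Then $(\Lambda,g)$ is admissible for $S$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) For a large $K$, take a design $(\Lambda_0,e_K)$ from Proposition \ref{plane}(a), and call its linearization $T_0$. For each nonzero $\lambda\in\Lambda_0$ there is a point $\lambda'$ on the ray through $\lambda$ with
\[
0\le|\lambda'|^2-|\lambda|^2\le2/|\beta|,\qquad g(\lambda')=e_K(\lambda).
\]
Then $|\lambda'-\lambda|\le1/(|\beta||\lambda|)$. Move $\lambda$ to $\lambda'$ when $|\lambda|$ exceeds a large fixed radius, and keep the other points. The resulting set $\Lambda$ is uniformly discrete and has the same density as $\Lambda_0$. By \eqref{PP}, for large $R$ the coordinates of $(T-T_0)u$ with $|\lambda|>R$ have $\ell^2$ norm at most $C\|u\|/R$ on $PW_{S_{2\delta}}$. So $T-T_0$ is compact, and Lemma \ref{infinity} applies.

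(b) Choose $\eta$ with $U=S_{2\eta}\subset\{|\xi|<\nu\}$. Let $\widehat\psi\in C_c^\infty(\{|\xi|<2\nu\})$ equal $1$ on $U+U$. For $u\in PW_U$ we have $u^2=\psi*u^2$, and therefore
\[
2\|Tu\|_{\ell^2}^2=\tau^{-d}\|u\|^2+\Re\int u^2H,\qquad
H(x)=\sum_{\lambda\in\Lambda}\psi(\lambda-x)e^{-4\pi i\nu r(\lambda)}.
\]
The function $H$ is bounded. As $|x|\to\infty$, we have $r(x+t)=r(x)+t\cdot x/|x|+o(1)$ uniformly for bounded $t$. With $\zeta=2\nu x/|x|$ it follows that
\[
H(x)=e^{-4\pi i\nu r(x)}\sum_{\lambda\in\Lambda}(\psi e_{-\zeta})(\lambda-x)+o(1).
\]
The last sum vanishes by \eqref{poisson}, because $|\zeta+k/\tau|\ge2\nu$ for all $k\in\Z^d$. Thus $H$ tends to $0$ at infinity. A weakly null sequence of unit vectors $u_n\in PW_U$ is uniformly bounded and tends to $0$ pointwise. Hence $\int u_n^2H\to0$, and Lemma \ref{infinity} applies again.
\end{proof}

Propositions \ref{plane}(a) and \ref{sphere}(a) prove Theorem \ref{main}(ii).

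\section{Single-shot phase retrieval with a reference of arbitrary strength}
\subsection{The first main result: exact and stable recovery}\label{first}
We keep the notation of subsection \ref{erase}. The next theorem is part (i) of Theorem \ref{main}.

\begin{theo}\label{upper}
If the design is admissible for $S$ and $|g_j|=1$, then
\[
\kappa(\rho)\le A^{-1}\exp\big(\gamma(2\rho^2B^2/\theta^2)^{1/d}\big)\qquad\text{for all }\rho>0 .
\]
In particular, $f\mapsto I_f$ is injective on $PW_S$.
\end{theo}
\begin{proof}
If $\|f\|,\|h\|\le\rho$, then $\#(E_f\cup E_h)\le2\rho^2B^2/\theta^2$ by Chebyshev's inequality. Apply Proposition \ref{key} with $\chi=1$ and $X=\R^d$.
\end{proof}

\subsubsection{Finite detectors, spherical waves and signals of finite power}
\begin{theo}\label{local}
Let the design be admissible for $S$, with arbitrary amplitudes. For $f,h\in\B_S$ put $N_L=\#\big((E_f\cup E_h)\cap J(Q_L)\big)$. Given $0<\eps<1$ and $s\ge0$, there is $L_0$, independent of $f$ and $h$, such that
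\begin{equation}\label{loc}
\|f-h\|_{L^2(Q_{(1-\eps)L})}\le\frac4A\exp(\gamma N_L^{1/d})\big(\|\Delta\|_{\ell^2(Q_L)}+Me^{-\eps\delta L}\big)
\end{equation}
whenever $L\ge L_0$ and $|f(x)-h(x)|\le M(1+|x|)^s$ on $\R^d$. Consequently, $I_f=I_h$ implies $f=h$ provided that
\begin{equation}\label{sparse}
\liminf_{L\to\infty}L^{-d}N_L<(\delta/\gamma)^d .
\end{equation}
\end{theo}
\begin{proof}
Take $\chi_L$ from Lemma \ref{cutoff} with $\eta=\delta$ and with $s+d$ in place of $s$. For large $L$ we have $\chi_L\ge1/2$ on $Q_{(1-\eps)L}$ and $\sum_{j\notin J(Q_L)}(1+|\lambda_j|)^{-2d}\le1$. Proposition \ref{key} with $X=Q_L$ gives \eqref{loc}. If \eqref{sparse} holds and $\eps$ is close to $1$, then $\gamma N_L^{1/d}-\eps\delta L\to-\infty$ along a sequence $L\to\infty$. Since $f-h$ has polynomial growth, the last assertion follows.
\end{proof}

\begin{coro}\label{sphcor}
If the design is admissible for $S$ and $|g_j|\ge c(1+|\lambda_j|)^{-d/2}$, then $f\mapsto I_f$ is injective on $PW_S$. When $d\ge2$, this applies to the spherical wave of Proposition \ref{sphere}(b), for every amplitude $b>0$.
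\end{coro}
\begin{proof}
For $f\in PW_S$ and $L\ge R\ge1$, Chebyshev's inequality gives
\[
\#\big(E_f\cap J(Q_L)\big)\le\#J(Q_R)+CL^d\|f\|^2_{\ell^2(\R^d\setminus Q_R)} .
\]
Letting $L\to\infty$ and then $R\to\infty$, we get $N_L=o(L^d)$ for all $f,h\in PW_S$.
\end{proof}

On a lattice, the local power of $f$ can be read from the hologram. Fix a Schwartz function $\psi\ge0$ with spectrum in $Q_1$ and with $\psi\ge1$ on $Q_1$. Assume \eqref{lattice} and $g=ae_K$. Then $S_\delta-K$ misses $\Lambda^*$, since its double does. For $f\in\B_S$, $y\in\R^d$ and $L\ge1/\delta$, formula \eqref{poisson} therefore removes the cross terms in \eqref{holo} and gives
\begin{equation}\label{mean}
\sum_{\lambda\in\Lambda}\psi\Big(\frac{\lambda-y}L\Big)|f(\lambda)|^2=\sum_{\lambda\in\Lambda}\psi\Big(\frac{\lambda-y}L\Big)\big(I_f(\lambda)-a^2\big).
\end{equation}

\begin{coro}\label{power}
Assume \eqref{lattice} and $g=ae_K$. There is $\eps_0=\eps_0(S,K,\Lambda)>0$ such that every $f\in\B_S$ with mean power
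\[
\mathcal P(f):=\limsup_{L\to\infty}\frac1{\#(\Lambda\cap Q_L)}\sum_{\lambda\in\Lambda\cap Q_L}|f(\lambda)|^2\le\eps_0a^2
\]
is the only element of $\B_S$ with hologram $I_f$.
\end{coro}
\begin{proof}
Let $h\in\B_S$ satisfy $I_h=I_f$. By \eqref{mean},
\[
\theta^2a^2N_L\le\sum_\lambda\psi(\lambda/L)\big(|f(\lambda)|^2+|h(\lambda)|^2\big)=2\sum_\lambda\psi(\lambda/L)|f(\lambda)|^2 .
\]
Since $\psi\le C\sum_{k\ge0}2^{-k(d+1)}\mathbf 1_{Q_{2^k}}$, we obtain $\limsup L^{-d}N_L\le C\mathcal P(f)/a^2$. So \eqref{sparse} holds if $\eps_0$ is small.
\end{proof}

\begin{rem}
Consider a stationary Gaussian speckle field with variance in $(0,\eps_0a^2]$ and with a spectral density supported in $S$. Corollary \ref{power} applies to almost every realization. Such realizations are unbounded, so no plane wave dominates them pointwise.
\end{rem}

\subsubsection{Reconstruction}
Assume \eqref{lattice} and normalize $g=e_K$. Let $T^+=(T^*T)^{-1}T^*$ be the least squares left inverse of $T$ on the real Hilbert space $PW_{S_{2\delta}}$. This is the usual off-axis Fourier filter, and $\|T^+\|\le1/A$. Iterative subtraction of the zero-order term is known for strong references \cite{PABD}. With the multiplier $p$ and a truncation, it converges for every signal.

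\begin{appr}\label{algo}
\textbf{Input}: the hologram $I_f$ of $f\in PW_S$, and a number $n$ of iterations.

\textbf{Step 1}: Compute $W(\mu)=\sum_{\lambda\in\Lambda}\psi(\delta(\lambda-\mu))(I_f(\lambda)-1)$ for $\mu\in\Lambda$. Take $p$ from Lemma \ref{notch} for the set $E=\{\mu:W(\mu)>\theta^2\}$.

\textbf{Step 2}: Define the sequences
\[
b_\lambda=\tfrac12p(\lambda)\big(I_f(\lambda)-1\big),\qquad
Z(v)_\lambda=\tfrac12p(\lambda)\min\big\{|v(\lambda)/p(\lambda)|,\theta\big\}^2,
\]
with $Z(v)_\lambda=0$ when $p(\lambda)=0$. Starting from $v_0=0$, compute $v_{k+1}=T^+(b-Z(v_k))$.

\textbf{Output}: the minimizer $f_n$ of $\|ph-v_n\|$ over $h\in PW_S$.
\end{appr}

\begin{theo}
For every $f\in PW_S$, the output of Approach \ref{algo} satisfies
\[
\|f_n-f\|\le2^{-n}\exp(C\|f\|^{2/d})\|f\| .
\]
\end{theo}
\begin{proof}
By \eqref{mean}, $W(\mu)\ge|f(\mu)|^2$ and $\sum_\mu W(\mu)\le C\|f\|^2$. Hence $E$ contains all bright points of $f$, and $\#E\le C\|f\|^2$. It follows that $Z(pf)_\lambda=\frac12p(\lambda)|f(\lambda)|^2$ for all $\lambda$. Thus $b=T(pf)+Z(pf)$, and $pf$ is a fixed point of the iteration. Moreover $|Z(v)_\lambda-Z(v')_\lambda|\le\theta|v(\lambda)-v'(\lambda)|$, so the iteration contracts with ratio $\theta B/A=1/2$. Therefore $\|v_n-pf\|\le2^{-n}\|f\|$. By Lemma \ref{notch} the subspace $p\,PW_S$ is closed, and $pf_n$ is the orthogonal projection of $v_n$ onto it. So $\|p(f_n-f)\|\le2^{-n}\|f\|$, and Lemma \ref{notch} gives the result.
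\end{proof}

\subsubsection{Functions in Sobolev space}
If the hologram is known everywhere, the spectrum need not be bounded. In one dimension, with $S-K$ in a half-line, the next result can also be obtained from the classical argument with finite Blaschke products (cf.\ \cite{KST}).

\begin{theo}\label{sobolev}
Let $s>d/2$, $a>0$, and let $S\subset\R^d$ be closed. If $S-K$ and $K-S$ are at positive distance, then $f\mapsto|f+ae_K|$ is injective on the space of all $f\in H^s(\R^d)$ with spectrum in $S$. If they overlap in positive measure, it is not injective.
\end{theo}
\begin{proof}
After modulation and scaling, $K=0$ and $a=1$. Suppose that $|f+1|=|h+1|$, and put $u=f-h$ and $w=(f+h)/2$. Then $\Re u=-\Re(u\bar w)$. Since $s>d/2$, the function $w$ vanishes at infinity, so $|\Re u|\le|u|/2$ outside some cube $Q_R$. Choose $\delta$ with $S_\delta\cap(-S_\delta)=\emptyset$. For a real trigonometric polynomial $m$ with spectrum in $Q_\delta$ we have $\int(mu)^2=0$. Hence
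\[
\|mu\|^2=2\|m\Re u\|^2\le2\|mu\|^2_{L^2(Q_R)}+\tfrac12\|mu\|^2 .
\]
Take $m=(t^{-1}\sin tx_l)^n$ and let $t\to0$. Fatou's lemma gives $\|x_l^nu\|\le2R^n\|u\|$ for all $n$ and $l$. So $u$ is supported in $Q_R$. Then $\widehat u$ is entire and vanishes near $0\notin S$, whence $u=0$.

If $|S\cap(-S)|>0$, choose a non-real $f\in L^2$ with compact spectrum in $S\cap(-S)$. Then $f$ and $\bar f$ have the same hologram.
\end{proof}

\subsection{The second main result: the two density thresholds}\label{second}
Here $|g_j|=1$ and $|\partial S|=0$, and admissibility is not assumed. For $w,u\in PW_S$ put
\[
(T_wu)_j=\Re\Big(u(\lambda_j)\,\overline{g_j+w(\lambda_j)}\Big).
\]
We have $I_{w+tu}-I_{w-tu}=4tT_wu$ for real $t$. Taking $t$ small gives
\begin{equation}\label{deriv}
\kappa(\rho)\ge\frac{\|u\|}{2\|T_wu\|_{\ell^2}}\qquad\text{whenever }\|w\|<\rho\text{ and }u\ne0 .
\end{equation}
If $T=T_0$ is not bounded below on $PW_S$, then $\kappa\equiv\infty$. In proving lower bounds for $\kappa$ we may therefore assume that
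\begin{equation}\label{frame}
A\|u\|\le\|Tu\|_{\ell^2}\le\|u\|_{\ell^2}\le B\|u\|\qquad(u\in PW_S).
\end{equation}

\begin{lem}\label{space}
Assume \eqref{frame} and let $0<\eps<1$. There is $c>0$ such that for all large $L$ there are a cube $Q=y+Q_L$ and a complex subspace $V\subset PW_S$ of finite dimension with
\[
m:=\#J(Q)\le D^-(2L)^d,\qquad n:=\dim_\C V\ge(1-\eps)|S|(2L)^d,
\]
and such that every $u\in V$ satisfies
\begin{equation}\label{conc}
\|u\|_{\ell^2(\R^d\setminus Q)}\le e^{-cL}\|u\|,\qquad\|Tu\|^2_{\ell^2(Q)}\ge\tfrac12A^2\|u\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Choose $y$ to minimize $m=\#J(y+Q_L)$. Integrating the inequality $\#J(y'+Q_L)\ge m$ over $y'\in x+Q_{R-L}$ gives $(2L)^d\#J(x+Q_R)\ge m(2R-2L)^d$ for all $x$ and $R>L$. Hence $m\le D^-(2L)^d$.

Let $\eps'>0$ be small. Since $|\partial S|=0$, there are a finite union of cubes $S'$ and $\eta>0$ with $S'+Q_\eta\subset S$ and $|S'|\ge(1-\eps')|S|$. Take $\chi_L$ from Lemma \ref{cutoff} with parameters $\eta,\eps'$ and $s=d$, and put $L'=(1-\eps')L$. Let $V$ consist of the functions $(\chi_Lq)(\cdot-y)$, where $q$ is a trigonometric polynomial with frequencies in $S'\cap(2L')^{-1}\Z^d$. Then $n=(|S'|+o(1))(2L')^d$, which is large enough if $\eps'$ is small. By the Cauchy--Schwarz inequality,
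\[
\|q\|_\infty^2\le n(2L')^{-d}\|q\|^2_{L^2(Q_{L'})}\le C\|\chi_Lq\|^2 .
\]
The decay of $\chi_L$ now gives the first inequality in \eqref{conc}, uniformly in $y$. The second follows from the first and \eqref{frame}.
\end{proof}

At density $2|S|$ there is almost no redundancy, and cancelling the reference at one well chosen sample destroys stability.

\begin{theo}\label{two}
If $D^-\le2|S|$, then $\kappa(\rho)=\infty$ for every $\rho>|S|^{-1/2}$.
\end{theo}
\begin{proof}
Fix $R>0$, and let $C_R$ bound the number of indices in any closed ball of radius $R$. Fix $\eps>0$ with $t:=(C_R\eps)^{1/2}\le1/2$. Apply Lemma \ref{space} and put $F=J(Q)$. The real-linear map $u\mapsto(Tu)|_F$ from $V$ to $\R^F$ is injective, and $2n\ge(1-\eps)m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range. Its diagonal entries satisfy $\sum_{j\in F}\Pi_{jj}=m-2n\le\eps m$.

For $l\in F$ let $F_l=\{j\in F:|\lambda_j-\lambda_l|\le R\}$. Each $j$ lies in at most $C_R$ of these sets. By averaging, some $l$ has $\sum_{j\in F_l}\Pi_{jj}\le t^2$. The left side is the squared Hilbert--Schmidt norm of $\Pi$ on $\R^{F_l}$, so
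\[
\|\Pi b\|\le t\|b\|\qquad\text{for }b\in\R^{F_l}\subset\R^F .
\]
Define a real-linear map $b\mapsto u_b\in V$ by $(Tu_b)|_F=b-\Pi b$.

Let $k(x)=|S|^{-1}\int_Se_\xi(x)\,d\xi$ and $w=-g_l\,k(\cdot-\lambda_l)$. Then $\|w\|=|S|^{-1/2}$, $|w|\le1$ and $g_l+w(\lambda_l)=0$. The map $b\mapsto(T_wu_b)|_{F_l}$ sends $\R^{F_l}$ to itself, and its $l$th coordinate vanishes identically. So its kernel contains a unit vector $b$. Put $u=u_b$. Then $B\|u\|\ge1-t\ge1/2$.

Let $\tau_R=\sup_{|x|>R}|k(x)|$. For $j\in F\setminus F_l$ we have $|(T_wu)_j|\le|(\Pi b)_j|+\tau_R|u(\lambda_j)|$. For $j\notin F$ we have $|(T_wu)_j|\le2|u(\lambda_j)|$. Consequently
\[
\|T_wu\|_{\ell^2}\le\big(2Bt+B\tau_R+2e^{-cL}\big)\|u\| .
\]
Let $L\to\infty$, then $\eps\to0$, and then $R\to\infty$. Since $\tau_R\to0$ by the Riemann--Lebesgue lemma, the theorem follows from \eqref{deriv}.
\end{proof}

Below density $3|S|$ we cancel the reference at a positive proportion of the samples in a large cube. The main point is to do so with a signal whose energy is only proportional to the volume of the cube.

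\begin{theo}\label{three}
If $D^-<3|S|$, then there is $c>0$ such that $\kappa(\rho)\ge\exp(c\rho^{2/d})$ for all large $\rho$. On the other hand, for every $\eps>0$ there is a design with $D^+<3|S|+\eps$ for which $\kappa$ is bounded.
\end{theo}
\begin{proof}
Fix $0<\eps<1$ with $D^-\le(3-\eps)(1-\eps)|S|$. Apply Lemma \ref{space} and put $F=J(Q)$, so that $m\le(3-\eps)n$. Let $r=\max\{m-2n+1,0\}$. Then $r-1\le(1-\eps)n$, and in particular $r\le n$.

We construct distinct indices $j_1,\dots,j_r\in F$ and functions $w_0=0,w_1,\dots,w_r\in V$ such that
\[
g_j+w_k(\lambda_j)=0\quad(j=j_1,\dots,j_k),\qquad w_k\perp V_k,
\]
where $V_k=\{v\in V:v(\lambda_{j_1})=\dots=v(\lambda_{j_k})=0\}$. Suppose that this has been done up to some $k<r$. Then $\dim V_k\ge n-k\ge\eps n$. Let $\mu_j$ be the squared norm of the evaluation at $\lambda_j$ on $V_k$. Summing \eqref{conc} over an orthonormal basis of $V_k$, and using \eqref{frame} for $w_k$, we get
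\[
\sum_{j\in F}\mu_j\ge\tfrac12\eps nA^2,\qquad
\sum_{j\in F}|g_j+w_k(\lambda_j)|^2\le2\big(m+B^2\|w_k\|^2\big).
\]
Hence there is $j=j_{k+1}\in F$ with $\mu_j>0$ and
\begin{equation}\label{greedy}
\frac{|g_j+w_k(\lambda_j)|^2}{\mu_j}\le\frac{4(m+B^2\|w_k\|^2)}{\eps nA^2}.
\end{equation}
This index is new because $\mu_j>0$. Let $v$ be the multiple of the reproducing kernel of $V_k$ at $\lambda_j$ for which $v(\lambda_j)=-g_j-w_k(\lambda_j)$. Then $v\perp V_{k+1}$, $v\perp w_k$, and $\|v\|^2$ equals the left side of \eqref{greedy}. Thus $w_{k+1}=w_k+v$ has the required properties, and
\[
m+B^2\|w_{k+1}\|^2\le\Big(1+\frac{4B^2}{\eps nA^2}\Big)\big(m+B^2\|w_k\|^2\big).
\]
There are at most $n$ steps. So $w=w_r$ satisfies $B^2\|w\|^2\le m\exp(4B^2/(\eps A^2))$, and hence $\|w\|\le C_1L^{d/2}$ with $C_1$ independent of $L$.

The coordinates $j_1,\dots,j_r$ of $T_wu$ vanish for every $u$. The other coordinates in $F$ impose $m-r\le2n-1$ real linear conditions on $V$. Hence $T_wu$ vanishes on $F$ for some nonzero $u\in V$. By \eqref{conc},
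\[
\|T_wu\|_{\ell^2}\le(1+\|w\|_\infty)e^{-cL}\|u\|\le CL^{d/2}e^{-cL}\|u\| .
\]
Taking $L=(\rho/(2C_1))^{2/d}$ in \eqref{deriv} proves the first assertion.

For the second, take a sampling set for $PW_S$ of density less than $|S|+\eps/3$ from Lemma \ref{coset}. Use each point three times, with the cube roots of unity as reference values. The three-shot formula $3f=\sum_{\omega^3=1}\omega|f+\omega|^2$ shows that $\kappa$ is bounded.
\end{proof}

Theorems \ref{two} and \ref{three} are parts (iii) and (iv), and the proof of Theorem \ref{main} is complete.

\subsection{A final remark: the role of the carrier frequency}\label{final}
For a circular pupil on a fine grid, the classical separation condition $|K|\ge3r$ turns out to be the threshold for good conditioning. The threshold for uniqueness is three times smaller.

\begin{theo}
Let $S=\{|\xi|\le r\}$, $g=e_K$ and $\Lambda=\tau\Z^d$, where $2\tau(|K|+r)<1$.
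\begin{enumerate}
\item[(a)] If $|K|<r$, then $f\mapsto I_f$ is not injective on $PW_S$.
\item[(b)] If $|K|=r$, it is injective if and only if $d\ge2$.
\item[(c)] If $r<|K|<3r$, it is injective and $\log\kappa(\rho)\asymp\rho^{2/d}$ as $\rho\to\infty$.
\item[(d)] If $|K|\ge3r$, then $\kappa$ is bounded.
\end{enumerate}
\end{theo}
\begin{proof}
After modulation, $g=1$ and $S$ is the ball of radius $r$ centered at $-K$. Part (a) follows from the last paragraph of the proof of Theorem \ref{sobolev}.

Part (d) is classical \cite{LU}. The function $|f+1|^2-|h+1|^2$ has spectrum in $\{|\xi|\le|K|+r\}$, so it is sampled without aliasing. Its Fourier transform equals $\widehat f-\widehat h$ almost everywhere on $S$. Hence $\kappa\le\tau^{d/2}$.

In case (c), condition \eqref{lattice} holds, and Theorem \ref{upper} gives the upper bound. Since $|K|<3r$, there is $\xi$ such that both $\xi$ and $2\xi$ are interior points of $S$. Put $u_0=ie_\xi$ and $w_0=e_{2\xi}$. Then $\Re\big(u_0\overline{(1+w_0)}\big)=0$. Using Lemma \ref{cutoff} with small $\eta$, $\eps=1/2$ and $s=d$, define $u=\chi_Lu_0$ and $w=\chi_{2L}w_0$ in $PW_S$. We have $\|w\|\le(4L)^{d/2}$, and $\|u\|\ge c$ because $|u(0)|\ge1/2$. Also $|T_wu|\le\chi_L(1-\chi_{2L})$ on $\Lambda$, so $\|T_wu\|_{\ell^2}\le e^{-cL}$ for large $L$. Now \eqref{deriv} gives the lower bound.

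In case (b) with $d=1$, we may assume that $S=[0,2r]$. Choose $f\in PW_S$ whose entire extension has $f(i)=-1$, and flip this zero of $1+f$:
\[
h(x)=(1+f(x))\frac{x+i}{x-i}-1=f(x)+2i\,\frac{f(x)-f(i)}{x-i}.
\]
The identity $\frac{e_\xi(x)-e_\xi(i)}{x-i}=2\pi i\int_0^\xi e_t(x)e_{\xi-t}(i)\,dt$ shows that $h\in PW_S$. Clearly $h\ne f$ and $|1+h|=|1+f|$ on $\R$.

In case (b) with $d\ge2$, the operator $T$ is bounded below on $PW_U$, where $U$ is the half-ball $\{\xi\cdot K\le0,\ |\xi|\le1/(2\tau)\}$. Indeed $\|Tv\|_{\ell^2}^2=\tau^{-d}\|\Re v\|^2=\frac12\tau^{-d}\|v\|^2$ there. Define $\theta$ and the bright points with $U$ in place of $S_{2\delta}$. Suppose that $I_f=I_h$. Apply Lemma \ref{notch} in the hyperplane $K^\perp$ to the projections of the finitely many bright points of $f$ and $h$, and extend $p$ to be constant in the direction $K$. If its spectrum is small enough, then $v=p(f-h)\in PW_U$. As in Proposition \ref{key}, $A\|v\|\le\theta B\|v\|$, so $v=0$. Since $p\ne0$ almost everywhere, $f=h$.
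\end{proof}

Two questions are left open. In case (c), the signals $w_0\pm tu_0$ have the same hologram, and their mean power tends to that of the reference as $t\to0$. So a bound of the kind in Corollary \ref{power} is necessary, but we do not know the best $\eps_0$. Also, the design that shows the sharpness of the factor $3$ uses three shots. For single-shot designs and an interval $S$, the infimum of the densities at which $\kappa$ can be bounded lies between $3|S|$ and $4|S|$, by Theorem \ref{three} and case (d). We have not determined it.

\end{document}
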